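# The number of constraints in semidefinite relaxations for MAXCUT-based clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partition of $n$ points, drawn from $k$ sub-gaussian populations, into clusters of equal size. For $k=2$, Zhou showed that a MAXCUT relaxation with $O(n)$ linear constraints has exponentially small error in the signal-to-noise ratio (SNR). It thus matches the $k$-means relaxation, which carries $\binom n2$ sign constraints. We determine how far this saving extends.

Let $\kappa$ be the ratio of the largest to the smallest distance between centers. For $k\ge4$, every data-independent relaxation with $m$ additional constraints, $n\le m\le cn\min(\kappa^4,n)$, has error at least $c\sqrt{n/m}$ on a Gaussian mixture of arbitrarily large SNR. Exact recovery for all $\kappa$ requires $\binom n2-O(n\log n)$ constraints. Conversely, $O(n(\kappa^4+\log n))$ randomly chosen sign constraints give the exponential rate and exact recovery. Three clusters are exceptional: $\Theta(n\log n)$ sign constraints are necessary and sufficient, for every $\kappa$.

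## 1 Introduction

Populations are often organized at more than one scale. A genetic sample may come from two distant regions, each containing two closely related groups. Statistically, the distance between the regions is harmless, and recovery guarantees for the $k$-means relaxation depend only on the closest pair of centers. We show that this distance governs the size of the convex program that is needed.

Fix $k\ge2$ and let $n=k\ell$. A labeling $\tau:[n]\to[k]$ is *balanced* if each label occurs $\ell$ times. For an unknown balanced labeling $\psi$, with clusters $\mathcal C_1,\dots,\mathcal C_k$, we observe
$$X_i=\mu^{(\psi_i)}+\varepsilon_i\in\mathbb R^p,\qquad \varepsilon_i=H_iw_i,\qquad i\in[n].$$
This is the noise model of Zhou [26, Definition 3]. The matrices $H_i$ are deterministic. All coordinates of all the $w_i$ are independent, with mean zero, variance one and sub-gaussian norm at most $K$. Put $\sigma=K\max_i\|H_i\|_2$ and
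$$\Delta_{ab}=\|\mu^{(a)}-\mu^{(b)}\|_2,\quad \Delta=\min_{a\ne b}\Delta_{ab},\quad \kappa=\max_{a,b}\frac{\Delta_{ab}}{\Delta},\quad s^2=\frac{\Delta^2}{\sigma^2}\wedge\frac{n\Delta^4}{p\sigma^4}.$$

### 1.1 Estimators and convex relaxation

Let $Y$ be the globally centered data matrix and let $G=YY^T$. Write $Z^\tau_{ij}=1\{\tau_i=\tau_j\}$ and $Z^*=Z^\psi$. For balanced $\tau$, the matrix $Z^\tau$ lies in
$$\mathcal M=\{Z\succeq0:\ \operatorname{diag}(Z)=I_n,\ Z\mathbf 1=\ell\mathbf 1\}.$$
For $k=2$, the map $Z\mapsto 2Z-\mathbf 1\mathbf 1^T$ turns the maximization of $\langle G,Z\rangle$ over $\mathcal M$ into the BalancedSDP of [26]. Theorem 11 there gives $\|\hat Z-Z^*\|_1/n^2\le e^{-cs^2}$ with high probability once $s^2\ge C$. Sections 2.4 and 6 of [26] present the absence of the constraints $Z_{ij}\ge0$ as a main advantage of the method, and point to extensions to general $k$.

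We allow arbitrary valid constraints to be added to $\mathcal M$.

**Definition 1.** A *relaxation of size $m$* is a set
$$\mathcal K=\{Z\in\mathcal M:\ (\langle A_1,Z\rangle,\dots,\langle A_m,Z\rangle)\in\mathcal B\}$$
that contains $Z^\tau$ for every balanced $\tau$. Here the $A_t$ are symmetric and $\mathcal B\subset\mathbb R^m$ is closed and convex. They are chosen, possibly at random, independently of the labels and the data.

The relaxation is *entrywise* if each $A_t$ reads one entry of $Z$. Its *capped* version also imposes $Z\preceq\ell I_n$. A *solution* $\hat Z$ is any maximizer of $\langle G,Z\rangle$ over the feasible set.

The definition covers sign constraints, triangle inequalities and arbitrary dense inequalities. The cap is the spectral constraint of Peng and Wei [24], discussed in [26, Section 6] as a cheaper alternative to sign constraints. Adding a diagonal matrix or a multiple of $\mathbf 1\mathbf 1^T$ to $G$ does not change the solutions, so debiased objectives are covered as well.

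**A sparse estimator.** For $d\le n$, **SparseSDP** adds to $\mathcal M$ each constraint $Z_{ij}\ge0$, $i<j$, independently with probability $d/n$. Its expected size is less than $dn/2$.

### 1.2 Contributions

(a) For $k\ge4$, relaxations of size $O(n)$ are not uniformly consistent, at any SNR. The rate $e^{-cs^2}$, uniformly over the centers, requires size of order at least $\min(n^2,ne^{c's^2})$, even with the cap.

(b) For $k\ge4$, uniform exact recovery permits a saving of at most $O(n\log n)$ out of $\binom n2$ constraints.

(c) SparseSDP has the exponential rate, needs no debiasing, and achieves exact recovery with the optimal order of entrywise constraints:

| Clusters | Constraints needed beyond $\mathcal M$ |
|---|---|
| $k=2$ | none [26] |
| $k=3$ | $\Theta(n\log n)$ |
| $k\ge4$ | $\Theta(\min\{n^2,\ n\kappa^4+n\log n\})$ |

The lower bound $\min(n^2,n\kappa^4)$ holds for all relaxations in Definition 1. The lower bound $n\log n$ is proved for entrywise ones.

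**Organization.** Section 2 explains the approach and collects tools. Section 3 states the results and discusses related work. Sections 4 to 6 prove the theorems, and the appendices prove three lemmas.

**Notation.** Constants $c,C>0$ depend only on $k$ and may change between occurrences. We assume $n\ge n_0(k)$. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the entrywise $\ell_1$, operator, Frobenius and nuclear norms, and $\operatorname{offd}$ removes the diagonal.

Let $\Pi=\Pi_n=I_n-\mathbf 1\mathbf 1^T/n$, so $Y=\Pi X$. Write $X=\bar X+\mathcal E$, where $\mathcal E$ has rows $\varepsilon_i$. Let $\mathbf 1_a$ be the indicator of $\mathcal C_a$. Then $U=Z^*/\ell$ is the projection onto the span of these indicators, and $U^\perp=I_n-U$. Finally, $(x\oplus y)_{ij}=x_i+y_j$.

## 2 Approach and background

### 2.1 Roadmap

Take four clusters that form two distant pairs, and let $u\in\{\pm\frac12\}^n$ record the pair containing each point. The dominant term of $G$ is a multiple of $uu^T$. The matrix $\frac14\mathbf 1\mathbf 1^T+3uu^T$ lies in $\mathcal M$ and ignores the split within each pair. Yet it gives $u^TZu$ three times the value that $Z^*$ gives.

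To exclude such matrices, a relaxation must certify the inequality $u^TZu\le\ell\|u\|_2^2$ to relative accuracy about $\kappa^{-2}$, for most $u$. This inequality is tight at every way of splitting the two pairs. That forces the semidefinite part of a dual certificate to be small, so the span of the linear constraints must approximate $uu^T$. We show that a space of dimension $m$ cannot do this to accuracy better than $\sqrt{n/m}$.

With three clusters, one side consists of a single cluster and cannot be split. The semidefinite multiplier may then be large on that side, and the obstruction disappears.

### 2.2 Technical ingredients

We use the following known results.

**Noise bounds** [26, Theorem 4 and Lemma 26]. Let $\Psi=\operatorname{offd}(\mathcal E\mathcal E^T)$. For every fixed matrix $B$ and $t>0$,
$$\mathbb P(|\langle B,\Psi\rangle|>t)\le2\exp\Big(-c\min\Big\{\frac{t^2}{p\sigma^4\|B\|_F^2},\frac{t}{\sigma^2\|B\|_2}\Big\}\Big).\tag{1}$$
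If $s\ge1$, then with probability at least $1-2e^{-cn}$,
$$\|\Psi\|_2\le C\sigma^2(\sqrt{np}+n)\le Cn\Delta^2/s.\tag{2}$$

**Grothendieck's inequality for positive matrices** [22], in dual form. For every $S\succeq0$ there is a diagonal $D\succeq S$ with
$$\operatorname{tr}D\le\frac\pi2\max_{x\in\{\pm1\}^n}x^TSx.\tag{3}$$

**Random graphs** [18, Theorem 5.2]. If edges are independent with probabilities at most $d/n$, and $d\ge\log n$, then the adjacency matrix is within $C\sqrt d$ of its mean in operator norm with probability at least $1-n^{-2}$.

We also need Lagrange duality in the following form, which is proved in Appendix A. Given a relaxation, put
$$M=m+n,\qquad L=\operatorname{span}\{\Pi A_t\Pi,\ \Pi e_ie_i^T\Pi:\ t\le m,\ i\le n\}.$$
Thus $\dim L\le M$.

**Lemma 2 (Multipliers).** Let $\rho=\langle G,\hat Z-Z^*\rangle\ge0$. There are $S,S'\succeq0$, with $S\mathbf 1=S'\mathbf 1=0$ and with $S'=0$ if there is no cap, such that $G+S-S'\in L$ and
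$$\langle S,Z^\tau\rangle+\langle S',\ell I_n-Z^\tau\rangle\le\rho+\langle G,Z^*-Z^\tau\rangle\tag{4}$$
for all balanced $\tau$. Both terms on the left are nonnegative.

## 3 Theory

### 3.1 Lower bounds

For $k\ge4$ and $R\ge\Delta\ge1$, the **two-scale model** has a uniformly random balanced labeling and standard Gaussian noise in $\mathbb R^{k+1}$, with coordinates indexed from $0$. Its centers are
$$\mu^{(a)}=R\,1\{a\le2\}\,e_0+\frac{\Delta}{\sqrt2}\,e_a,\qquad a\in[k].$$
The minimum separation is $\Delta$, and we have $s\asymp\Delta$ and $\kappa^2=1+R^2/\Delta^2$.

**Theorem 3 (Error floor).** Let $k\ge4$, and consider any relaxation with $M\le cn^2$. In the two-scale model, the following hold with probability at least $1-e^{-cn}$.

(a) If $R\ge C\Delta(M/n)^{1/4}$, every solution satisfies
$$\|\hat Z-Z^*\|_1/n^2\ge c\sqrt{n/M}.$$

(b) If $R\ge C\Delta^2\sqrt{M/n}$, every solution of the capped version satisfies
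$$\|\hat Z-Z^*\|_1/n^2\ge c/R^2.$$

The bound in (a) does not improve with the SNR. In (b), the smallest admissible $R$ gives error at least $cn/(Ms^4)$. In either case, an error bound $e^{-cs^2}$ that holds for all centers forces $M\ge c'\min(n^2,ne^{c's^2})$.

For exact recovery we obtain the leading constant.

**Theorem 4 (Almost all constraints are needed).** Let $k\ge4$, and consider any relaxation of size $m\le\binom n2-Cn\log n$. In the two-scale model, for every $\Delta\ge1$,
$$\limsup_{R\to\infty}\ \mathbb P(Z^*\text{ is a solution})\le n^{-2}.$$

The next bound holds for every configuration of centers.

**Theorem 5 (Entrywise relaxations).** Let $k\ge3$. Suppose the balanced labeling is uniformly random and the noise is spherical Gaussian with any positive variance. Every entrywise relaxation of size $m\le cn^2$ satisfies
$$\mathbb P(Z^*\text{ is not a solution})\ge\exp(-C(1+m/n)).$$

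### 3.2 A matching sparse relaxation

**Theorem 6 (SparseSDP).** Consider the model of Section 1 with any balanced labeling and $s^2\ge C$. Suppose that one of the following holds:

1. $d\ge C(\kappa^4+\log n)$;
2. $k=3$ and $d\ge C\log n$;
3. $d=n$.

Then any solution of SparseSDP satisfies
$$\mathbb E\|\hat Z-Z^*\|_1/n^2\le e^{-cs^2}+Cn^{-2}.$$
If also $s^2\ge C\log n$, then $Z^*$ is the unique solution with probability at least $1-Cn^{-2}$.

Case 3 is the full relaxation. It is essentially known [12, 13] and is included for completeness. No case needs an assumption on the traces of the covariances.

**Corollary 7.** Consider the least size of an entrywise relaxation that has $Z^*$ as its unique solution with probability at least $1-1/n$, on every instance with $s^2\ge C\log n$ and distance ratio at most $\kappa$. This size is given by the table in Section 1.2.

For $k\ge4$ and $\kappa^4\ge\log n$, allowing arbitrary relaxations does not change its order. For $k\ge4$ and unrestricted $\kappa$, the least size is $\binom n2-O(n\log n)$ in both classes.

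*Proof.* The upper bounds follow from Theorem 6. SparseSDP has size at most $dn$ except with probability $e^{-cn}$, and for $k=2$ the sign constraints are implied by $\mathcal M$.

Theorem 5, with equidistant centers, gives $m\ge cn\log n$. For $\kappa$ above a constant, Theorem 3(a) gives $m\ge c\min(n^2,n\kappa^4)$. Theorem 4 gives the last statement. For a random relaxation we condition on its randomness. Failure under a random labeling implies failure under some fixed labeling. ∎

### 3.3 Related work

The $k$-means relaxation is due to Peng and Wei [24]. Its balanced form is studied by Amini and Levina [1], Li et al. [19] and Fei and Chen [12]. Exponential rates were proved in [12] and by Giraud and Verzelen [13]. X. Chen and Yang [10] found the exact recovery cutoff, and J. Chen and Yang [9] recently found the sharp error exponent. All these guarantees keep every sign constraint. To our knowledge, no lower bound on the number of constraints was known.

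Montanari and Sen [21] omit the sign constraints for detection in block models. Shinde, Narayanan and Saunderson [25] keep only those on the edges of a sparsified input graph. They nearly preserve the approximation ratio for MAX-$k$-CUT, which is a different goal from recovery. Sketching methods such as [11] subsample points rather than constraints.

Several ideas below have earlier sources. The order $n/\epsilon^2$, here with $\epsilon=\kappa^{-2}$, is familiar from lower bounds for cut sketches [2, 8] and from widths of Schatten balls [7]. The use of Grothendieck's inequality follows Guédon and Vershynin [14], and discarding a few rows to obtain an operator norm bound follows Le, Levina and Vershynin [17]. The proof of Theorem 4 uses Odlyzko's observation [23] on binary vectors in a subspace. Lemma 10 rearranges the certificate computations of [15, 19, 10], using the projection of [12]. Charging the error to points with atypical margins also appears in [12, 9].

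## 4 Proof of Theorem 3

Let $g\in\mathbb R^n$ be the noise in coordinate $0$. Define
$$z^{(0)}=\operatorname{sign}(g),\qquad z^{(a)}=\mathbf 1_a-\mathbf 1/k,\qquad \mathcal V=\{z^{(0)},\dots,z^{(k)}\},\qquad u=z^{(1)}+z^{(2)}.$$
For $J\subset[n]$, let $A_J$ be the matrix $A$ with all rows and columns outside $J$ set to zero. The following lemma is proved in Appendix B.

**Lemma 8 (Bilinear forms on a subspace).** For each $\eta\in(0,1)$ there are $\delta\in(0,\eta^2]$ and $c_\eta>0$ such that, for large $n$, with probability at least $1-e^{-c_\eta n}$,
$$|z^TA_Jz'|\le\eta n\|A_J\|_2+3\sqrt M\,\|A_J\|_F$$
for all $A\in L$, all $z,z'\in\mathcal V$ and all $J$ with $|J|\ge(1-\delta)n$.

Call $\mathcal C_1\cup\mathcal C_2$ and its complement the two *groups*. A *refinement* is a balanced $\tau$ with $\{i:\tau_i\le2\}=\mathcal C_1\cup\mathcal C_2$.

**Proposition 9.** Suppose the event of Lemma 8 holds and $M\le\eta^2n^2/9$. Let $F+S\in L$, where $S\succeq0$ and $\langle S,Z^\tau\rangle\le\theta$ for every refinement $\tau$. Then
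$$\max_{z,z'\in\mathcal V}|z^TFz'|\le4\eta n\|F\|_F+C_\eta\,\theta\sqrt{M/n}.$$

*Proof.* Consider the seminorm $|x|_S=(x^TSx)^{1/2}$. Let $B$ be a group, of size $h\ell$. Since $k\ge4$, we have $h\ge2$.

Every $\ell$-subset of $B$ is a cluster of some refinement, so its indicator has seminorm at most $\sqrt\theta$. The same bound holds on the convex hull of these indicators, which is $\{y\in[0,1]^B:\sum_iy_i=\ell\}$. For $x\in[-1,1]^B$ with mean $\bar x$, this hull contains
$$y_0=\frac{\mathbf 1_B}{h}\qquad\text{and}\qquad y=y_0+\frac{x-\bar x\mathbf 1_B}{2h}.$$
As $x=2h(y-y_0)+\bar xhy_0$, we get $|x|_S\le5h\sqrt\theta$. Adding over the two groups gives $|x|_S\le5k\sqrt\theta$ on $[-1,1]^n$.

By (3), there is a diagonal $D\succeq S$ with $\operatorname{tr}D\le C\theta$. Let $J=\{i:D_{ii}\le\operatorname{tr}D/(\delta n)\}$. Then $|J|\ge(1-\delta)n$, and
$$\|S_J\|_2\le C_\eta\theta/n,\qquad\|S_J\|_F\le C_\eta\theta/\sqrt n.$$
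Apply Lemma 8 to $A=F+S$. Using $|z^TS_Jz'|\le n\|S_J\|_2$ and $M\ge n$, we obtain
$$|z^TF_Jz'|\le(\eta n+3\sqrt M)\|F\|_F+C_\eta\theta\sqrt{M/n}.$$
Finally, $3\sqrt M\le\eta n$ and $|z^T(F-F_J)z'|\le2\sqrt\delta\,n\|F\|_F\le2\eta n\|F\|_F$. ∎

**Estimates on the data.** Write $Y=[x,Y']$, where $x=Ru+\Pi g$ is column $0$. Note that $cn\le\|u\|_2^2\le n$. By Gaussian concentration, with probability at least $1-e^{-cn}$,
$$\|\mathcal E\|_F^2\le Cn,\qquad \sum_i|g_i|\ge0.7n,\qquad\|Ug\|_2\le0.2\sqrt n,\qquad|\langle g,u\rangle|\le\tfrac12\|u\|_2^2.$$
We work on this event. It implies
$$\begin{gathered}\|Y\|_F\le CR\sqrt n,\qquad\|Y'\|_F\le C\Delta\sqrt n,\qquad\|U^\perp Y\|_F\le C\sqrt n,\\ \langle x,u\rangle\ge cRn,\qquad\langle z^{(0)},U^\perp x\rangle\ge n/2.\end{gathered}\tag{5}$$

For a refinement $\tau$ we have $(Z^*-Z^\tau)u=0$, so all terms containing $R$ cancel:
$$\langle G,Z^*-Z^\tau\rangle=\langle\Pi gg^T\Pi+Y'Y'^T,\ Z^*-Z^\tau\rangle\le\ell(\|g\|_2^2+\|Y'\|_F^2)\le Cn^2\Delta^2.$$
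By Lemma 2, Proposition 9 therefore applies with
$$F=G-S',\qquad\theta=\rho+Cn^2\Delta^2.\tag{6}$$

Let $W=\hat Z-Z^*$. Then $W\mathbf 1=0$ and $\|W\|_F^2\le2\|W\|_1$. The entries of $\bar X\bar X^T$ are at most $2R^2$ in absolute value, and $\|XX^T-\bar X\bar X^T\|_F\le CRn$. Hence
$$\rho=\langle XX^T,W\rangle\le C\big(R^2\|W\|_1+Rn\|W\|_1^{1/2}\big).\tag{7}$$

**Proof of (a).** Here $F=G$. By (5), $\|G\|_F\le CR^2n$ and $u^TGu\ge\langle x,u\rangle^2\ge cR^2n^2$. So some $z,z'\in\{z^{(1)},z^{(2)}\}$ satisfy $z^TGz'\ge cR^2n^2$. For a small constant $\eta$, Proposition 9 gives
$$\theta\ge cR^2n^2\sqrt{n/M}.$$
On the other hand, (6), (7) and $\Delta\ge1$ give $\theta\le CR^2\|W\|_1+Cn^2\Delta^2$. When $R^2/\Delta^2$ is a large multiple of $\sqrt{M/n}$, the last term is at most half of the lower bound. Thus $\|W\|_1\ge cn^2\sqrt{n/M}$. ∎

**Proof of (b).** Suppose that $\rho\le c_1n^2$, where $c_1\le1$ will be chosen small. Put
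$$\nu=\frac1n\max_{z,z'\in\mathcal V}|z^TFz'|.$$
Since $F\mathbf 1=0$, we have $\mathbf 1_a^TF\mathbf 1_b=z^{(a)T}Fz^{(b)}$. Therefore $\|UFU\|_F\le C\nu$ and $|\operatorname{tr}(UF)|\le C\nu$.

Taking $\tau=\psi$ in (4) gives $\operatorname{tr}(U^\perp S')\le\rho/\ell\le kc_1n$. Hence
$$\operatorname{tr}S'=\operatorname{tr}(UG)-\operatorname{tr}(UF)+\operatorname{tr}(U^\perp S')\le C(R^2n+\nu),$$
and
$$\|U^\perp S'\|_F\le\sqrt{\operatorname{tr}(U^\perp S')\operatorname{tr}S'}\le C\sqrt{c_1}\,(Rn+\nu).\tag{8}$$
Also $\|U^\perp G\|_F\le CRn$ by (5). Since $F=UFU+U^\perp F+UFU^\perp$, it follows that
$$\|F\|_F\le C(Rn+\nu).\tag{9}$$

Next we show that $S'$ cannot cancel the cross term between $u$ and the noise. Take $z=z^{(0)}$. As $Uu=u$,
$$|z^TU^\perp Fu|=|z^TFu-z^TUFUu|\le Cn\nu.$$
By (5) and (8),
$$\begin{aligned}z^TU^\perp Fu&=\langle z,U^\perp x\rangle\langle x,u\rangle+z^TU^\perp Y'Y'^Tu-z^TU^\perp S'u\\&\ge cRn^2-C\Delta n^2-C\sqrt{c_1}\,n(Rn+\nu).\end{aligned}$$
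The hypothesis makes $R/\Delta$ large. For small $c_1$ we conclude that $Rn\le C\nu$, and then $\|F\|_F\le C\nu$ by (9).

These constants do not depend on $\eta$. Choose $\eta$ small and apply Proposition 9 with $\theta\le Cn^2\Delta^2$. This gives $\nu\le Cn\Delta^2\sqrt{M/n}$, so $R\le C\Delta^2\sqrt{M/n}$. That contradicts the hypothesis once its constant is large enough.

Hence $\rho>c_1n^2$. By (7), $R\|W\|_1^{1/2}/n\ge c$, which is the claim. ∎

## 5 Proofs of Theorems 4 and 5

### 5.1 Proof of Theorem 4

Let $\mathcal T$ be the space of symmetric $T$ with zero diagonal, $T\mathbf 1=0$ and $\langle A_t,T\rangle=0$ for all $t$. Its dimension $r$ is at least $\binom n2-n-m$. Let $v=\mathbf 1_1+\mathbf 1_2$.

Suppose that $v^TTv\ne0$ for some $T\in\mathcal T$, and choose the sign of $T$ so that this number is positive. Let $\bar Z\in\mathcal K$ be the average of $Z^\tau$ over all refinements. It is block diagonal. On a group of size $h\ell$, its diagonal entries are $1$ and its other entries are $(\ell-1)/(h\ell-1)<1$. So $\bar Z$ is positive definite, and $Z=\bar Z+\epsilon T$ lies in $\mathcal K$ for small $\epsilon>0$. Moreover,
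$$u^T(Z-Z^*)u=\epsilon\,v^TTv>0.$$
For fixed labels and noise, $G/R^2\to uu^T$ as $R\to\infty$. Thus $Z^*$ is not a solution for large $R$. It remains to bound
$$\mathbb P(v^TTv=0\text{ for all }T\in\mathcal T).\tag{10}$$

First let the $v_i$ be independent Bernoulli variables with mean $\pi=2/k\le1/2$. Let $\mathcal T_j$ consist of the elements of $\mathcal T$ supported on $[j]\times[j]$, and let $\Lambda_j$ be the space of their $j$th rows. Then $\dim\Lambda_j=\dim\mathcal T_j-\dim\mathcal T_{j-1}$. These dimensions are at most $n$ and sum to $r$. Hence the set
$$\mathcal J=\{j:\dim\Lambda_j\ge r/(2n)\}$$
has at least $r/(2n)$ elements.

If $v\perp\Lambda_j$, then a fixed set of $\dim\Lambda_j$ coordinates of $v$ is determined by the others. For $j\in\mathcal J$, this event has probability at most $(1-\pi)^{r/(2n)}$.

Whether $v\perp\Lambda_j$ depends only on $v_1,\dots,v_{j-1}$. For $T\in\mathcal T_j$, the form $v^TTv$ equals $2v_j\langle T_{j\cdot},v\rangle$ plus a function of $v_1,\dots,v_{j-1}$. So if $v\not\perp\Lambda_j$, at most one value of $v_j$ makes all these forms vanish. Revealing the coordinates in order, we bound (10) by $(n+1)(1-\pi)^{r/(2n)}$.

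Conditioning on $\sum_iv_i=2\ell$, the most likely value, gives the true law of $v$ and costs a factor of at most $n+1$. Since $r\ge(C-1)n\log n$, the result is at most $n^{-2}$ for large $C$. ∎

### 5.2 Proof of Theorem 5

The entries read by the relaxation form a graph with at most $m$ edges. Choose two vertices $i,j$ of degree at most $4m/n$, and let $\mathcal N$ consist of them and their neighbors. Then $|\mathcal N|\le2+8m/n\le\ell/2$, so
$$\mathbb P(\mathcal N\subset\mathcal C_1)\ge(2k)^{-2-8m/n}.$$
On this event, put $y=\mathbf 1_2-\mathbf 1_3$ and $T=(e_i-e_j)y^T+y(e_i-e_j)^T$. The matrix $T$ vanishes on the diagonal and on every edge, and $T\mathbf 1=0$. Hence $T\perp L$.

If $Z^*$ is a solution, (4) gives $\langle S,Z^*\rangle=0$, so $Sy=0$. As $G+S\in L$,
$$0=\langle G+S,T\rangle=2\langle X_i-X_j,\ X^Ty\rangle.$$
Given the labels, the last two vectors are independent nondegenerate Gaussians. The equality therefore has probability zero. ∎

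## 6 Proof of Theorem 6

For $Z\in\mathcal M$, let $Q=U^\perp ZU^\perp\succeq0$. Subscripts $ab$ denote the block $\mathcal C_a\times\mathcal C_b$, and $t_a=\operatorname{tr}Q_{aa}$. Then $Q_{ab}=\Pi_\ell Z_{ab}\Pi_\ell$. Writing $Q$ as a Gram matrix shows that
$$\|Q_{ab}\|_*\le\sqrt{t_at_b}.\tag{11}$$
For $i\in\mathcal C_a$ and $b\ne a$, define
$$\xi_{ib}=2\langle\varepsilon_i,\mu^{(a)}-\mu^{(b)}\rangle+\frac1\ell\Big(2e_i-\frac{\mathbf 1_a}{\ell}\Big)^T\Psi(\mathbf 1_a-\mathbf 1_b).$$

**Lemma 10 (Decomposition).** Let $r_1,\dots,r_k>0$ and $\beta_{ab}=\Delta_{ab}^2-r_a^2-r_b^2$. For every $Z\in\mathcal M$,
$$\langle G,Z^*-Z\rangle=\sum_{a<b}\ \sum_{i\in\mathcal C_a,\,j\in\mathcal C_b}(\beta_{ab}+\xi_{ib}+\xi_{ja})Z_{ij}+\ell\sum_ar_a^2t_a-\langle\Psi,Q\rangle.$$

*Proof.* The matrix $V=Z^*-Z$ has zero diagonal and zero row sums, and $U^\perp VU^\perp=-Q$. Hence
$$\langle G,V\rangle=\langle\bar X\bar X^T,V\rangle+\langle\Phi,V\rangle-\langle\Psi,Q\rangle,\qquad\Phi=2\mathcal E\bar X^T+(2I_n-U)\Psi U.$$
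The first term equals $-\frac12\sum_{i,j}\Delta_{\psi_i\psi_j}^2V_{ij}=\sum_{a<b}\Delta_{ab}^2\,\mathbf 1_a^TZ\mathbf 1_b$.

Each row of $\Phi$ is constant on clusters. For $i\in\mathcal C_a$, the value of row $i$ on $\mathcal C_a$ minus its value on $\mathcal C_b$ is $\xi_{ib}$. Since $V\mathbf 1=0$, we get $\langle\Phi,V\rangle=\sum_i\sum_{b\ne\psi_i}\xi_{ib}(Z\mathbf 1_b)_i$.

Finally, add and subtract $\ell\sum_ar_a^2t_a$, using
$$\ell t_a=\sum_{i,j\in\mathcal C_a}(1-Z_{ij})=\sum_{b\ne a}\mathbf 1_a^TZ\mathbf 1_b.\qquad∎\tag{12}$$

The next lemma shows that sampled sign constraints can replace the full set, at a cost controlled by $Q$. It is proved in Appendix C.

**Lemma 11 (Sampling the sign constraints).** Let $\Omega$ be an $\ell\times\ell$ matrix of independent Bernoulli variables with mean $q=d/n$, where $d\ge C\log n$. Fix $\alpha,\alpha'\in[\frac38,\frac58]^\ell$. With probability at least $1-Cn^{-2}$, every matrix $P$ that is nonnegative on the support of $\Omega$ satisfies
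$$\|P\|_1\le4\Sigma+9\ell\|N\|_*,\tag{13}$$
$$\langle\alpha\oplus\alpha',P\rangle\ge\frac\Sigma4-\frac{C\ell}{\sqrt d}\|N\|_*.\tag{14}$$
Here $\Sigma=\langle\Omega,P\rangle/q\ge0$ and $N=\Pi_\ell P\Pi_\ell$. If $d=n$, the last term of (14) may be omitted.

**Choice of the radii.** Let $c_0$ be a small constant. We choose the $r_a$ so that, for $a\ne b$,
$$r_a\ge\frac\Delta2,\qquad\beta_{ab}\ge\frac{\Delta_{ab}}{16}\min\big(\Delta_{ab},\Delta\sqrt{\log n}\big),\tag{15}$$
and, in cases 1 and 2,
$$\beta_{ab}\le c_0\sqrt d\,r_ar_b.\tag{16}$$

In cases 1 and 3, take $r_a=\Delta/2$. Then $\Delta_{ab}^2/2\le\beta_{ab}\le4\kappa^2r_ar_b$, which suffices.

In case 2, order the centers so that $\Delta=\Delta_{12}\le\Delta_{13}\le\Delta_{23}$. Put $\Lambda=\Delta_{13}$ and $h=\min(\Lambda,\Delta\sqrt{\log n})\ge\Delta$, and take
$$r_1=r_2=\Delta/2,\qquad r_3^2=\Lambda^2-\Lambda h/2\ge\Lambda^2/2.$$
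Then $\beta_{12}=\Delta^2/2$. Since $\Delta_{23}\le\Lambda+\Delta$, for $a=1,2$ we have
$$\Lambda h/4\le\beta_{a3}\le4\Lambda h\le12\sqrt{\log n}\;r_ar_3.$$
Thus (15) and (16) hold, whatever the value of $\kappa$.

**Reduction to atypical points.** Split $\xi_{ib}=\xi'_{ib}+\xi''_{ib}$, where $\xi''_{ib}=\xi_{ib}1\{|\xi_{ib}|>\beta_{ab}/8\}$ for $i\in\mathcal C_a$. Let $\Xi=\sum_i\sum_{b\ne\psi_i}|\xi''_{ib}|$.

Condition on the noise, and apply Lemma 11 to each block $a<b$ with
$$\alpha_i=\tfrac12+\xi'_{ib}/\beta_{ab},\qquad\alpha'_j=\tfrac12+\xi'_{ja}/\beta_{ab}.$$
Take $Z=\hat Z$, and let $\Sigma_{ab}$ be the value of $\Sigma$ for $P=\hat Z_{ab}$. Optimality, Lemma 10, (11), (14) and $|\hat Z_{ij}|\le1$ give
$$0\ge\sum_{a<b}\beta_{ab}\Big(\frac{\Sigma_{ab}}4-\frac{C\ell}{\sqrt d}\sqrt{t_at_b}\Big)+\sum_a(\ell r_a^2-\|\Psi\|_2)t_a-\ell\,\Xi.$$
By (16), the square root terms total at most $\frac\ell4\sum_ar_a^2t_a$ when $c_0$ is small. In case 3 they are absent. By (2) and $s^2\ge C$, we also have $\|\Psi\|_2\le\ell r_a^2/4$. With (15), this yields
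$$\sum_{a<b}\Sigma_{ab}+\ell\sum_at_a\le Cn\,\Xi/\Delta^2.$$
The $\ell_1$ error on the diagonal blocks is $\ell\sum_at_a$ by (12). On the other blocks it is bounded by (13) and (11). Therefore, with probability at least $1-Cn^{-2}$, every solution satisfies
$$\|\hat Z-Z^*\|_1\le Cn\,\Xi/\Delta^2.\tag{17}$$

**Tail bounds.** Let $\lambda_{ab}=\beta_{ab}/(\Delta\Delta_{ab})$. Then $\frac1{16}\le\lambda_{ab}\le\Delta_{ab}/\Delta$, so $\beta_{ab}\ge\lambda_{ab}^2\Delta^2$.

The linear part of $\xi_{ib}$ has sub-gaussian norm at most $C\sigma\Delta_{ab}$. Its quadratic part is $\langle B,\Psi\rangle$ with $\|B\|_2=\|B\|_F\le C/\sqrt n$. By (1),
$$\mathbb P(|\xi_{ib}|>t\beta_{ab})\le4\exp(-ct\lambda_{ab}^2s^2),\qquad t\ge1/8.\tag{18}$$

If $\Delta_{ab}>\Delta\sqrt{\log n}$, then $\lambda_{ab}^2\ge(\log n)/256$ by (15). Since $s^2\ge C$, all the corresponding $\xi''_{ib}$ vanish with probability at least $1-n^{-2}$.

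For the other pairs, (15) gives $\beta_{ab}\le16\lambda_{ab}^2\Delta^2$. Integrating (18),
$$\mathbb E|\xi''_{ib}|\le C\lambda_{ab}^2\Delta^2e^{-c\lambda_{ab}^2s^2}\le C\Delta^2e^{-c's^2}.$$
Insert this in (17). On the exceptional events the normalized error is at most $2$, so the bound in expectation follows.

If $s^2\ge C\log n$, then (18) gives $\Xi=0$ with probability at least $1-n^{-2}$. By (17), every solution then equals $Z^*$. ∎

## 7 Conclusion

The saving in constraints found in [26] for two clusters extends to three at the price of a logarithm. From four clusters on, it depends on the geometry of the centers. For unrestricted centers, the full $k$-means relaxation has asymptotically the smallest possible size. This matters for low-rank solvers [5, 25], whose memory requirements grow with the number of constraints.

Our lower bounds concern the matrix $\hat Z$, as do the exponential bounds of [26], and constraints fixed before the data are seen. They do not exclude recovering the labels by further processing, or by cutting planes chosen from the data. We have not determined whether the floor $\sqrt{n/M}$ is attained for all $\kappa$, or whether constraints that are not entrywise can remove the logarithm for $k=3$.

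## Appendix A. Proof of Lemma 2

Let $\mathcal D$ be the convex set obtained from $\mathcal K$ by dropping the condition $Z\succeq0$. For $Z\in\mathcal D$ we have $Z\mathbf 1=\ell\mathbf 1$. So the conditions $Z\succeq0$ and $Z\preceq\ell I_n$ need only be imposed on $\mathbf 1^\perp$.

The average of all balanced $Z^\tau$ lies in $\mathcal D$ and acts on $\mathbf 1^\perp$ as the scalar $(n-\ell)/(n-1)\in(0,\ell)$. Thus Slater's condition holds. By Lagrange duality [20, Section 8.6], there are positive semidefinite $S,S'$ supported on $\mathbf 1^\perp$, with $S'=0$ if there is no cap, such that
$$\sup_{Z\in\mathcal D}\big\{\langle G+S,Z\rangle+\langle S',\ell I_n-Z\rangle\big\}=\langle G,Z^*\rangle+\rho.$$
Taking $Z=Z^\tau$ gives (4).

If a symmetric $T=\Pi T\Pi$ is orthogonal to $L$, then $\mathcal D+\mathbb RT=\mathcal D$. The supremum is finite, so $\langle G+S-S',T\rangle=0$. As $G+S-S'$ is supported on $\mathbf 1^\perp$, it belongs to $L$. ∎

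## Appendix B. Proof of Lemma 8

First let $\omega_i=(\psi_i,\operatorname{sign}g_i)$ be independent and uniform on $[k]\times\{\pm1\}$. Fix $J$ and the indices of $z,z'\in\mathcal V$. The pairs $(z_i,z_i')$ are then independent, with mean zero and entries in $[-1,1]$.

For $B$ with zero diagonal, expanding the square gives $\mathbb E(z^TBz')^2\le2\|B\|_F^2$. Hence the projection of $zz'^T$ onto $\{\operatorname{offd}(A_J):A\in L\}$ has expected squared norm at most $2M$. With probability at least $1/2$, its norm is at most $2\sqrt M$. The diagonal of $A_J$ contributes at most $\sqrt n\|A_J\|_F$ to $z^TA_Jz'$. Since $M\ge n$, the event
$$\mathcal A=\{\omega:\ |z^TA_Jz'|\le3\sqrt M\|A_J\|_F\text{ for all }A\in L\}$$
has probability at least $1/2$.

By the bounded differences inequality [4, Theorem 6.2], the Hamming distance from $\omega$ to $\mathcal A$ exceeds $r$ with probability at most $2e^{-r^2/n}$. Take $r=\eta^2n/16$. Changing at most $r$ of the $\omega_i$ moves each of $z,z'$ by at most $\eta\sqrt n/2$. It therefore changes $z^TA_Jz'$ by at most $\eta n\|A_J\|_2$. So for the fixed $J$ and indices, the claim fails with probability at most $2e^{-\eta^4n/256}$.

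There are at most $(k+1)^2(e/\delta)^{\delta n}$ choices of $J$ and indices. Choose $\delta\le\eta^2$ with $\delta\log(e/\delta)\le\eta^4/512$, and take a union bound. Finally, condition on the labeling being balanced. This is the most likely vector of cluster sizes, so it has probability at least $(n+1)^{-k}$. ∎

## Appendix C. Proof of Lemma 11

View $\Omega$ as a bipartite graph with row degrees $d_i$, column degrees $d_j'$ and expected degree $d_0=q\ell=d/k$. Put
$$f_i=\sum_j(\Omega_{ij}-q)(\alpha_i+\alpha_j'),\qquad f_j'=\sum_i(\Omega_{ij}-q)(\alpha_i+\alpha_j').$$
With probability at least $1-Cn^{-2}$, the following hold for all rows, and symmetrically for all columns:
$$|d_i-d_0|\le\frac{d_0}{10},\qquad|f_i|\le\frac{d_0}{10},\qquad\|\Omega-q\mathbf 1\mathbf 1^T\|_2\le C\sqrt{d_0},\qquad\sum_j\Omega_{ij}|f_j'|\le Cd_0^{3/2}.\tag{19}$$
The first two bounds follow from Bernstein's inequality. The third is the random graph bound of Section 2.2.

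For the fourth, condition on row $i$, with $d_i\le2d_0$. The $f_j'$ are then independent. Each is a bounded term plus a sum of bounded, independent, centered variables of total variance at most $2d_0$. Thus $\mathbb E\exp(|f_j'|/\sqrt{d_0})\le C_1$. By Markov's inequality, the fourth bound fails with probability at most $C_1^{2d_0}e^{-Cd_0}\le n^{-3}$.

**Proof of (13).** Consider a set of $v\le\ell$ vertices. By (19), it spans at most $qv^2/4+C\sqrt{d_0}\,v$ edges. The number of edges leaving it is therefore at least
$$(0.9d_0-d_0/2-C\sqrt{d_0})\,v\ge d_0v/4.$$

Write $P=x\oplus y+N$. Replacing $(x,y)$ by $(x+t\mathbf 1,y-t\mathbf 1)$, we may assume that the function $(x,-y)$ on the $2\ell$ vertices has median zero. Integrating the expansion bound over its level sets gives
$$\frac{d_0}4(\|x\|_1+\|y\|_1)\le\sum_{i,j}\Omega_{ij}|x_i+y_j|\le q\Sigma+\sum_{i,j}\Omega_{ij}|N_{ij}|.$$
Every signing of $\Omega$ has operator norm at most $2d_0$, so the last sum is at most $2d_0\|N\|_*$. Hence
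$$\ell(\|x\|_1+\|y\|_1)\le4\Sigma+8\ell\|N\|_*.\tag{20}$$
Since $\|N\|_1\le\ell\|N\|_F\le\ell\|N\|_*$, this proves (13).

**Proof of (14).** Define
$$b_i=\alpha_i-f_i/d_i,\qquad b_j'=\alpha_j'-f_j'/d_j',\qquad B_{ij}=\Omega_{ij}(b_i+b_j')/q.$$
By (19), $b_i,b_j'\in[\frac14,\frac34]$. So $\langle B,P\rangle\ge\Sigma/2$.

The $i$th row sum of $B-\alpha\oplus\alpha'$ is $-q^{-1}\sum_j\Omega_{ij}f_j'/d_j'$. By (19), its absolute value is at most $C\ell/\sqrt{d_0}$. The same holds for the column sums. Also,
$$B-b\oplus b'=\frac1q\big[\operatorname{diag}(b)(\Omega-q\mathbf 1\mathbf 1^T)+(\Omega-q\mathbf 1\mathbf 1^T)\operatorname{diag}(b')\big]$$
has operator norm at most $C\ell/\sqrt{d_0}$. Since $N$ is orthogonal to both $\alpha\oplus\alpha'$ and $b\oplus b'$,
$$\begin{aligned}\langle\alpha\oplus\alpha',P\rangle&=\langle B,P\rangle-\langle B-b\oplus b',N\rangle-\langle B-\alpha\oplus\alpha',x\oplus y\rangle\\&\ge\frac\Sigma2-\frac{C\ell}{\sqrt{d_0}}\big(\|N\|_*+\|x\|_1+\|y\|_1\big).\end{aligned}$$
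As $d_0$ is large, (20) gives (14). If $d=n$, then $P$ is entrywise nonnegative and $\langle\alpha\oplus\alpha',P\rangle\ge\frac34\Sigma$ directly. ∎
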